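# Antagonism Can Accelerate Consensus: Optimal Steering Times of Directed Signed Matrix-Weighted Networks under Generalized Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

How quickly can a few informed agents bring a network to a prescribed state, if the network is built before it is known who will be informed? We answer this up to constant factors for first-order matrix-weighted networks of $N$ agents in a fixed dimension $d\ge2$. The networks are strongly connected, have weighted in-degrees at most $I$, and cannot be destabilized by grounding. We prove that the last property is equivalent to absolute generalized balance. Each of $k\le N/16$ informed agents may ground itself and make its incoming edges antagonistic. Let $n=N/k$, and let $\kappa$ bound the condition numbers of the weights. The least time in which one network halves the balance-weighted tracking error, for at least half of all informed sets, has order

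$$
\min\left\{n,\ \max\left\{n^{1/2},\ \Big(\frac{n}{\kappa^{1/2}-\kappa^{-1/2}}\Big)^{2/3}\right\}\right\}.
$$

For one informed agent this is $N$ with scalar weights, $N^{2/3}$ for every fixed finite $\kappa>1$, and $\sqrt N$ when singular weights are allowed. The order returns to $n$ if antagonism is forbidden, if the weights are undirected, or if they commute. The fast networks are specially constructed but use the existing non-trivial consensus law, in which a negative edge acts like the reflection in Grover's search. Their speed requires a transient overshoot.

**Highlights**

- A strongly connected cooperative network tolerates every grounding exactly when it has generalized balance.
- Within this class, the optimal steering time for typical informed sets is determined up to constants.
- One antagonistic edge can reduce this time from order $N$ to order $\sqrt N$.
- Direction, antagonism and noncommuting weights are each necessary for the gain.

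## 1. Introduction

The grounded Laplacian determines how fast an external reference spreads through a network. With scalar weights this spreading is slow. In an undirected network of $N$ agents with bounded weighted degrees and one leader, the smallest grounded eigenvalue is $O(1/N)$, however well connected the graph is [2], [3, Lemma 3.2]. A directed star serves one leader quickly, but only a leader selected in advance.

Signed networks [4] and matrix-weighted networks [5, 6] enlarge the scalar model. Niu, Mao, Liao, Wu and Huang [1] studied grounding in networks that are at once directed, signed and matrix-weighted. They obtained positive-stability criteria, a contraction margin $\gamma_p$, and a kernel test that is exact under *absolute generalized balance*. They also designed a law for non-trivial consensus (NTC), which brings all agents to a prescribed nonzero state despite negative edges. Later work treats noise and time-varying topologies [7], and gives phase-based stability conditions for matrix-weighted networks [8].

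In the NTC problem, antagonism has so far been an obstacle to be compensated. The available rate estimate suggests nothing more. Under generalized balance, with bounded weights and gains, $\gamma_p=O(1/N)$ for a typical informed agent (Remark 1). This leaves open whether the larger model can spread information any faster than the scalar one. We show that it can, determine by how much, and find that antagonism is indispensable.

Square-root accelerations are known in other models. Second-order diffusion uses memory [9], and min-sum splitting uses an auxiliary iteration with negative entries [10]. Lifted Markov chains keep nonnegative weights but obey a conductance bound [11, 12]. Here every uninformed agent follows the ordinary first-order protocol with positive semidefinite weights.

We borrow several ideas. The mechanism is that of Grover's search and Szegedy's walk [13, 14], which have classical oscillator and damped versions [15, 16]. Our two simplest lower bounds parallel those for exact and faulty search [17, 18]. The upper estimate follows the strategy of hypocoercivity [19] and uses a weak form of Wei's resolvent bound [20]. The realization by matrix-weighted consensus and the sharp dependence on $\kappa$ are, to our knowledge, new.

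The contributions are the following.

1. For strongly connected cooperative networks, generalized balance is necessary as well as sufficient for stability under all positive definite groundings (Theorem 1).
2. For generalized-balanced networks with normalized in-degrees, we bound the steering time from below, uniformly in the grounding gains (Theorem 2).
3. For $d\ge2$, we turn every connected cubic graph into a network whose steering time has order $\lambda^{-1/2}$, where $\lambda$ is the scalar grounded eigenvalue. A version with bounded condition numbers is also given (Theorem 3 and Corollary 1).
4. These bounds match and give the law stated in the abstract (Theorem 4, the main result).

Sections 2 and 3 set up the problem. Section 4 gives the results on grounded Laplacians, and Section 5 applies them to NTC. Section 6 works out an example, and Section 7 concludes. Proofs are in the appendices.

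## 2. Preliminaries

### 2.1. Notations

For a vector or a finite family of vectors, $|\cdot|$ is the Euclidean norm. The symbol $x^*$ denotes the conjugate transpose. Constants $c,C>0$ are absolute, while $c_d,C_d$ depend only on $d$. We write $a\asymp b$ if $c_db\le a\le C_db$.

### 2.2. Graph Theory

An edge from agent $j$ to agent $i$ carries a nonzero symmetric semidefinite weight $A_{ij}=s_{ij}|A_{ij}|\in\mathbb R^{d\times d}$, where $s_{ij}=\pm1$ and $|A_{ij}|\succeq0$. Absent edges have weight zero. A network is *cooperative* if it has no negative edge. Put

$$W_i=\sum_{j:\,s_{ij}=-1}|A_{ij}|.$$

The network is *$\kappa$-conditioned* if $\lambda_{\max}(|A_{ij}|)\le\kappa\,\lambda_{\min}(|A_{ij}|)$ on every edge. The value $\kappa=\infty$ imposes no restriction. Throughout,

$$\rho=\kappa^{1/2}-\kappa^{-1/2}\in[0,\infty].$$

Let $H$ be a connected unweighted graph with Laplacian $\Delta$, and let $X$ be a nonempty proper set of its vertices. Then $\lambda(H,X)$ is the least eigenvalue of $\Delta$ after the rows and columns in $X$ are deleted.

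### 2.3. Matrix-Weighted Networks

The signed Laplacian is given by $(Lx)_i=\sum_j|A_{ij}|(x_i-s_{ij}x_j)$. The grounded Laplacian is $L_B=L+G$, where $G=\operatorname{blkdiag}(G_i)$ and $G_i\succeq0$.

**Assumption 1.**

1. (Normalization.) $\sum_j|A_{ij}|\preceq I$ for all $i$.
2. (Absolute generalized balance [1].) There are $p_i>0$ with $\sum_ip_i=1$ such that $K_{ij}=p_i|A_{ij}|$ satisfies
$$\sum_jK_{ij}=\sum_jK_{ji}\quad\text{for all }i.\tag{1}$$

The first condition only fixes the unit of time. Write $\langle y,x\rangle_P=\sum_ip_iy_i^*x_i$, with norm $\|\cdot\|_P$.

**Lemma 1** ([1, Theorem 2]). *Under (1),*

$$\operatorname{Re}\langle x,L_Bx\rangle_P=\tfrac12\mathcal D(x)+\sum_ip_ix_i^*G_ix_i,$$

*where $\mathcal D(x)=\sum_{i,j}(x_i-s_{ij}x_j)^*K_{ij}(x_i-s_{ij}x_j)$.*

The identity follows by expanding $\mathcal D$. It shows that $e^{-tL_B}$ is a contraction in $\|\cdot\|_P$. The margin of [1] is $\gamma_p=\min_{\|x\|_P=1}\operatorname{Re}\langle x,L_Bx\rangle_P$.

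## 3. Problem Statement

A set $S$ of informed agents knows a target $\theta\in\mathbb R^d$. The dynamics are

$$\dot x_i=\sum_j|A_{ij}|(s_{ij}x_j-x_i)+2W_i\theta+G_i(\theta-x_i),\tag{2}$$

with $W_i=G_i=0$ for $i\notin S$. Thus every negative edge enters $S$. This is necessary for NTC at arbitrary targets, since an uninformed agent has velocity $-2W_i\theta$ at consensus.

For $G_i=\delta W_i$, the input in (2) equals $\delta W_i(x_0-x_i)$ with $x_0=(1+2/\delta)\theta$. This is exactly the NTC law of [1, Theorem 3]. In all cases the error $e=x-\mathbf 1\otimes\theta$ satisfies $\dot e=-L_Be$.

**Definition 1 (Steering time).** Under Assumption 1,

$$T(L_B)=\inf\{t\ge0:\ \|e^{-tL_B}\|_P\le1/2\}.$$

If $T=T(L_B)$ is finite, then $\|e(t)\|_P\le2^{1-t/T}\|e(0)\|_P$. Every eigenvalue of $L_B$ then has real part at least $(\ln2)/T$.

A network built before the informed agents are known should remain stable whatever groundings are later applied.

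**Definition 2 (Grounding-safe).** A cooperative network is *grounding-safe* if $L+G$ is positive stable for every block-diagonal $G\succ0$.

Let $\mathcal N(N,d,\kappa)$ be the class of strongly connected, grounding-safe, $\kappa$-conditioned cooperative networks on $N$ agents with $\sum_jA_{ij}\preceq I$. Theorem 1 shows that each satisfies Assumption 1 with a unique $p$. For $\mathcal G$ in this class, let $T(\mathcal G,S)$ be the infimum of $T(L_B)$ over all signs on edges entering $S$ and all groundings supported on $S$.

**Definition 3 (Optimal steering time).** $T^\star(N,k,\kappa)$ is the infimum of those $t$ for which some $\mathcal G\in\mathcal N(N,d,\kappa)$ has $T(\mathcal G,S)\le t$ for at least half of the $k$-element sets $S$.

Our objective is to determine the order of $T^\star$.

## 4. Steering Time of Grounded Matrix-Weighted Laplacians

### 4.1. First Result: Safe Grounding Is Equivalent to Generalized Balance

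**Theorem 1.** *A strongly connected cooperative network is grounding-safe if and only if (1) holds for some positive $p$. The normalized $p$ is then unique. If no such $p$ exists, $L+G$ is singular for some arbitrarily small block-diagonal $G\succ0$.*

*Proof:* See Appendix A. ∎

For $d=1$, every strongly connected network satisfies (1) by the Perron–Frobenius theorem. Safety therefore excludes no strongly connected scalar network.

### 4.2. Second Result: Speed Limits

**Theorem 2.** *Consider (2) under Assumption 1, and suppose that $p_S=\sum_{i\in S}p_i\in(0,1/4]$. For all groundings, $T=T(L_B)$ satisfies the following.*

1. *$T\ge\frac18p_S^{-1/2}$.*
2. *If there is no negative edge, or if $K_{ij}=K_{ji}$ for all $i,j$, then $T\ge\frac1{16}p_S^{-1}$.*
3. *If the network is $\kappa$-conditioned with $\kappa<\infty$, then $T\ge c_d\min\{p_S^{-1},(\rho p_S)^{-2/3}\}$.*
4. *If the edge weights have a common eigenvector, in particular if they commute, then $T\ge c\,p_S^{-1}$.*
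5. *If $T\le1/(64p_S)$ and $e(0)=\mathbf 1\otimes v$ with $|v|=1$, then $|e_i(t)|\ge1/(16p_ST)$ for some $i\in S$ and $t\le T$.*

*Proof:* See Appendix B. ∎

**Remark 1.** If $G_i\preceq I$, testing Lemma 1 with $\mathbf 1\otimes v$ gives $\gamma_p\le3p_S$. The margin then cannot certify a steering time of order below $1/p_S$. For a uniformly random $k$-element set, $p_S$ has mean $k/N$.

### 4.3. Third Result: Networks That Attain the Limits

Let $d\ge2$. Fix coordinate projections $E_1,E_2,E_3$ of even rank with $E_1+E_2+E_3=2I$. For even $d$, take $I,I,0$. For odd $d$, split the coordinates into groups of sizes $1,1,d-2$, and let $E_b$ omit the $b$th group.

Pair the coordinates retained by $E_b$. Let $Z_b$ and $Z_b'$ act on each pair as

$$\begin{pmatrix}1&0\\0&-1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},$$

respectively, and as zero elsewhere. Set

$$(\Sigma_{b1},\Sigma_{b2},\Sigma_{b3},\Sigma_{b4})=(Z_b,Z_b',-Z_b,-Z_b').$$

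In $\mathbb Z_2^2$, put $\tau_1=\tau_3=(1,0)$ and $\tau_2=\tau_4=(0,1)$.

The construction takes a connected simple cubic graph $H$, a real $\beta\ge0$, an integer $\ell\ge1$, and $g\in(0,1]$. Put

$$\mu=1+\beta,\qquad\Lambda=\mu\ell,\qquad\delta=g/\Lambda.$$

We specify a mass $m_i$ for each agent and a flow $F_{ij}\succeq0$ for each edge $j\to i$. The following steps are carried out for every vertex $u$ of $H$.

**Step 1 (Junctions and arcs).** Create 46 junction agents: $\mathsf{first}$, $\mathsf{last}$, $\mathsf{in}_\alpha$, $\mathsf{out}_\alpha$ and $(b,r,\alpha)$, where $b,r\in\{1,2,3\}$ and $\alpha\in\mathbb Z_2^2$. Write $(b,0,\alpha)=\mathsf{in}_\alpha$ and $(b,4,\alpha)=\mathsf{out}_\alpha$. For all $b,\alpha$ and $r=1,\dots,4$, draw the *mixing arcs*

$$
\begin{aligned}
(b,r-1,\alpha)&\to(b,r,\alpha)&&\text{with flow }\tfrac14(E_b+\Sigma_{br}),\\
(b,r-1,\alpha+\tau_r)&\to(b,r,\alpha)&&\text{with flow }\tfrac14(E_b-\Sigma_{br}).
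\end{aligned}
$$

Draw arcs $\mathsf{out}_0\to\mathsf{first}$ and $\mathsf{last}\to\mathsf{in}_0$ with flow $I$. Label the three edges of $H$ at $u$ by the nonzero $\alpha$. If the edge $uw$ has label $\alpha$ at $u$ and $\alpha'$ at $w$, draw a *link arc* with flow $I$ from $\mathsf{out}_\alpha$ of $u$ to $\mathsf{in}_{\alpha'}$ of $w$. In total, 101 arcs leave the junctions of $u$. An arc $a$ has tail $a^-$, head $a^+$ and flow $F_a$.

**Step 2 (Subdivision).** Replace each arc $a$ by a directed path of $\ell$ edges, each with flow $F_a$. On each of these edges, add the flow $\beta I$ in both directions.

**Step 3 (Chain).** Join $\mathsf{first}$ to $\mathsf{last}$ by a directed path with flow $I$ through new *chain agents*. Their number is any integer in $[\Lambda,3000\Lambda]$ and may depend on $u$.

**Step 4 (Hub).** The *cell* of $u$ consists of its junctions, the interior agents of the arcs leaving them, its chain agents, and one further agent, the *hub*. Chain agents have mass $1$, and all others have mass $\mu$. Join the hub to every other agent $i$ of the cell by the flow $\delta m_iI$ in both directions.

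Let $\mathcal G(H,\beta,\ell,g)$ be the network with weights $A_{ij}=F_{ij}/(4000m_i)$.

**Theorem 3.** *The network $\mathcal G(H,\beta,\ell,g)$ is strongly connected and $(1+1/\beta)$-conditioned, and it satisfies Assumption 1 with $p_i\propto m_i$.*

*Let $X$ be a nonempty proper set of vertices of $H$. Inform any one chain agent in each cell of $X$, make its incoming chain edge negative, and set $G_i=\delta W_i$. If*

$$\beta/\ell\le g\le\lambda(H,X)^{1/2},\tag{3}$$

*then $T(L_B)\le C\Lambda/g$.*

The proof rests on states that cross the mixing arcs without dissipation.

**Lemma 2.** *Let $J_\alpha\in\mathbb C^d$ satisfy $\sum_\alpha J_\alpha=0$. The values $\xi(\mathsf{in}_\alpha)=-J_\alpha$ and $\xi(\mathsf{out}_\alpha)=J_\alpha$ extend to all $(b,r,\alpha)$ so that $F_a(\xi(a^-)-\xi(a^+))=0$ on every mixing arc. For all $b$ and $r$, the extension satisfies*

$$\sum_\alpha\xi(b,r,\alpha)=0,\qquad\sum_\alpha|\xi(b,r,\alpha)|^2\le\sum_\alpha|J_\alpha|^2.$$

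*Proof of Lemma 2:* See Appendix C. ∎

*Proof of Theorem 3:* See Appendix D. ∎

The next result settles how conservative the margin $\gamma_p$ can be.

**Corollary 1.** *Under Assumption 1, if $G_i\preceq I$ and $\gamma_p>0$, then*

$$\frac1{4\sqrt{\gamma_p}}\le T(L_B)\le\frac{\ln2}{\gamma_p}.$$

*The lower bound is sharp in order for $d\ge2$. For every $H$ and $X$ as above, with $\lambda=\lambda(H,X)$, there is a grounded network with 48 agents per cell for which $\gamma_p\asymp\lambda$ and $T(L_B)\asymp\lambda^{-1/2}$.*

*Proof:* See Appendix E. ∎

## 5. Application: The Fastest Non-Trivial Consensus

**Theorem 4.** *Let $d\ge2$, $1\le k\le N/16$, $n=N/k$ and $\kappa\in[1,\infty]$. Then*

$$T^\star(N,k,\kappa)\asymp\min\Big\{n,\ \max\big\{n^{1/2},(n/\rho)^{2/3}\big\}\Big\}.\tag{4}$$

*The order becomes $n$, for every $\kappa$, if Definition 3 is restricted in any one of the following ways:*

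1. *no edge may be made negative;*
2. *$\mathcal G$ must be undirected;*
3. *the weights of $\mathcal G$ must commute.*

*Proof:* See Appendix F. ∎

For one informed agent, (4) gives the following orders.

| Condition number | $T^\star(N,1,\kappa)$ |
|---|---|
| $1\le\kappa\le1+N^{-1/2}$ | $N$ |
| $1+N^{-1/2}\le\kappa\le2$ | $N^{2/3}(\kappa-1)^{-2/3}$ |
| $2\le\kappa\le N^{1/2}$ | $N^{2/3}\kappa^{-1/3}$ |
| $\kappa\ge N^{1/2}$ | $N^{1/2}$ |

Every sublinear order in the table is attained with exactly one negative edge and the NTC law of [1].

**Remark 2.** For $\kappa\ge2$, all masses in the construction lie in $[1,2]$. The upper bounds then hold in the Euclidean norm as well.

**Remark 3.** By part 5 of Theorem 2, steering in time $T\ll n$ from a typical set forces an overshoot of order at least $n/T$. The maximum principle forbids such an overshoot in scalar networks.

## 6. Illustrative Example

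Let $d=2$. The nonzero mixing flows are multiples of the projections onto the four lines at angles $0^\circ,45^\circ,90^\circ,135^\circ$. Take $J_{00}=(-3,0)$ and $J_{10}=J_{01}=J_{11}=(1,0)$. For $b=1,2$, Lemma 2 gives these exact values.

| Layer $r$ | $\alpha=00$ | $\alpha=10$ | $\alpha=01$ | $\alpha=11$ |
|---|---|---|---|---|
| 0 | $(3,0)$ | $(-1,0)$ | $(-1,0)$ | $(-1,0)$ |
| 1 | $(3,0)$ | $(-1,0)$ | $(-1,0)$ | $(-1,0)$ |
| 2 | $(1,2)$ | $(-1,0)$ | $(1,-2)$ | $(-1,0)$ |
| 3 | $(-1,2)$ | $(1,0)$ | $(-1,-2)$ | $(1,0)$ |
| 4 | $(-3,0)$ | $(1,0)$ | $(1,0)$ | $(1,0)$ |

On each arc, the difference of the endpoint states lies in the kernel of the weight. Four cooperative layers therefore reverse a mean-zero signal without dissipation, while constants pass unchanged. This is Grover's reflection about the mean.

The chain connects the output $(-3,0)$ back to the input $(3,0)$. With one negative edge, this connection is also free of dissipation. An informed cell can thus supply a large net current to its three neighbours at little cost in energy.

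## 7. Conclusion

Among strongly connected grounding-safe networks, the optimal steering time for typical informed sets has the order (4). Direction, antagonism and noncommuting weights together give up to a quadratic acceleration, and removing any one of them removes it.

The fast networks are specially designed, and we have not optimized their large constants. The lower bounds do not cover unsafe networks or controllers outside (2). We do not know whether (4) can be attained for all informed sets rather than for half of them.

## Appendix A. Proof of Theorem 1

Sufficiency follows from Lemma 1. For the converse, suppose that $L+G$ is nonsingular for all sufficiently small block-diagonal $G\succ0$. Fix $v\ne0$ in $\mathbb R^d$.

We claim that no $y$ satisfies $v^\top(Ly)_i<0$ for all $i$. Otherwise put $x=\mathbf 1\otimes v+ty$ and $f_i=-(Lx)_i=-t(Ly)_i$. For small $t>0$, the number $x_i^\top f_i$ is positive and of order $t$. Hence

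$$G_i=\frac{f_if_i^\top}{x_i^\top f_i}+t\Big(I-\frac{x_ix_i^\top}{|x_i|^2}\Big)$$

is positive definite and $O(t)$. It satisfies $G_ix_i=f_i$, so $(L+G)x=0$, a contradiction.

Gordan's alternative states that if $My<0$ has no solution, then $p^\top M=0$ for some probability vector $p$. It gives a probability vector $p(v)$ with

$$\sum_ip_i(v)\,v^\top L_{ij}=0\quad\text{for all }j.\tag{A.1}$$

Choose $v_0$ outside the kernels of all edge weights. For $v$ near $v_0$, we have $v^\top A_{ij}v_0>0$ on every edge. Thus $(v^\top L_{ij}v_0)_{ij}$ is the Laplacian of a strongly connected scalar network, and its left kernel is spanned by a positive vector.

By (A.1) and the symmetry of the blocks $L_{ij}$, both $p(v)$ and $p(v_0)$ lie in this left kernel. So they equal one positive vector $p$. Now (A.1) holds with this $p$ for an open set of $v$. Therefore $\sum_ip_iL_{ij}=0$, which is (1). Any solution of (1) lies in the same left kernel, which proves uniqueness. ∎

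## Appendix B. Proof of Theorem 2

Assume $T<\infty$, and start from $e(0)=\mathbf 1\otimes v$ with $|v|=1$. By Lemma 1,

$$\|e(t)\|_P\le1,\qquad\int_0^T\mathcal D\,dt\le1,\qquad\|e(T)\|_P\le\tfrac12,\tag{B.1}$$

where $\mathcal D=\mathcal D(e(t))$. For $i\notin S$, we have $p_i\dot e_i=-\sum_jK_{ij}(e_i-e_j)$.

**Parts 1, 2 and 5.** Put $Y=\sum_{i\notin S}p_iv^\top e_i$. Then $Y(0)-Y(T)\ge\frac34-\frac12=\frac14$. Balance gives $\sum_{i,j}K_{ij}(e_i-e_j)=0$, so

$$\dot Y=\sum_{i\in S}\sum_jv^\top K_{ij}(e_i-e_j).\tag{B.2}$$

Since $\sum_{i\in S}\sum_jK_{ij}\preceq p_SI$, Cauchy–Schwarz and (1) give $|\dot Y|\le2\sqrt{p_S}\,\|e\|_P$. This proves part 1.

If there is no negative edge, Cauchy–Schwarz gives instead $|\dot Y|\le\sqrt{p_S\mathcal D}$. The same holds if $K_{ij}=K_{ji}$. In that case the terms of (B.2) with $j\in S$ cancel, and each remaining term is controlled by the cooperative edge $i\to j$. Integration gives $\frac14\le\sqrt{p_ST}$, which is part 2.

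On negative edges, write $e_i-e_j=2e_i-(e_i+e_j)$. Then

$$|\dot Y|\le\sqrt{p_S\mathcal D}+2p_S\max_{i\in S}|e_i|.$$

If $T\le1/(64p_S)$, the first term integrates to at most $1/8$. Part 5 follows.

**Part 3.** We replace $Y$ by a saturated version. For $M\ge2$, let

$$\Phi(x)=M\phi(x/M),\qquad\phi(x)=v^\top x/w,\qquad w=(1+|x|^2)^{1/2}.$$

Differentiation gives

$$\nabla\phi=\frac1w\Big(I-\frac{xx^\top}{w^2}\Big)v,\qquad
\nabla^2\phi=-\frac{vx^\top+xv^\top+(v^\top x)I}{w^3}+\frac{3(v^\top x)xx^\top}{w^5}.$$

Hence $|\Phi(x)|\le\min\{|x|,M\}$, $|x|\,|\nabla\Phi(x)|\le M$ and $\|\nabla^2\Phi\|\le6/M$. The sum $Y_\Phi=\sum_{i\notin S}p_i\Phi(e_i)$ satisfies

$$Y_\Phi(0)-Y_\Phi(T)\ge\tfrac34\cdot\tfrac2{\sqrt5}-\tfrac12\ge\tfrac16.$$

For symmetric $K$, write $K=aI+K^\circ$ with $a=\operatorname{tr}K/d$, and define

$$\Theta_K(x)=a\Phi(x)+\nabla\Phi(x)^\top K^\circ x.$$

This is linear in $K$, and $|\Theta_K|\le2M\operatorname{tr}K$ when $K\succeq0$. Expansion gives

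$$\nabla\Phi(x)^\top K(x-y)=\Theta_K(x)-\Theta_K(y)+\mathcal R,\tag{B.3}$$

where

$$\mathcal R=a\big[\Phi(y)-\Phi(x)-\nabla\Phi(x)^\top(y-x)\big]+\big(\nabla\Phi(y)-\nabla\Phi(x)\big)^\top K^\circ y.$$

Suppose that $K\succ0$ has condition number at most $\kappa$. Then $a\le\kappa\lambda_{\min}$ and $\|K^\circ\|\le\lambda_{\max}-\lambda_{\min}\le\rho\sqrt{\lambda_{\max}\lambda_{\min}}$. With $Q=(x-y)^\top K(x-y)$, it follows that

$$|\mathcal R|\le\frac{3\kappa}MQ+\frac{6\rho}M\sqrt{Q\operatorname{tr}K}\,|y|.$$

Sum (B.3) with $(K,x,y)=(K_{ij},e_i,e_j)$ over $i\notin S$ and all $j$. The left side is $-\dot Y_\Phi$. By linearity and (1), the $\Theta$ terms sum to zero over all edges. Their sum over $i\notin S$ is therefore minus their sum over $i\in S$, and has modulus at most $4Mdp_S$. Also $\sum_{i,j}\operatorname{tr}(K_{ij})|e_j|^2\le d$. Integrating and using (B.1), we obtain

$$\frac16\le4dp_SMT+\frac{3\kappa+6\rho\sqrt{dT}}M\qquad(M\ge2).\tag{B.4}$$

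If $T\ge1/(96dp_S)$, part 3 holds. Otherwise take $M=1/(48dp_ST)$, which gives $1\le C_dp_S(\kappa T+\rho T^{3/2})$.

If $\rho\le\sqrt T$, then $\kappa\le2+\rho^2\le2+\rho\sqrt T$, so

$$1\le C_dp_S(T+\rho T^{3/2}).$$

If $\rho>\sqrt T$, the same inequality follows from $p_ST^2\ge1/64$, which is part 1. This proves part 3.

**Part 4.** Let $v$ be a common unit eigenvector. For $i\notin S$, the scalars $y_i=v^\top e_i$ obey the scalar equations with balanced flows $k_{ij}=v^\top K_{ij}v$. Since $k_{ij}vv^\top\preceq K_{ij}$, they also satisfy (B.1). The derivation of (B.4) used only these facts. Hence (B.4) holds with $d=\kappa=1$ and $\rho=0$, and the same choice of $M$ gives part 4. ∎

## Appendix C. Proof of Lemma 2

Fix $b$ and drop it from the notation. Put $\eta_0(\alpha)=-EJ_\alpha$ and

$$\eta_r(\alpha)=\tfrac12(E+\Sigma_r)\eta_{r-1}(\alpha)+\tfrac12(E-\Sigma_r)\eta_{r-1}(\alpha+\tau_r).$$

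The matrices $\frac12(E\pm\Sigma_r)$ are complementary orthogonal projections on the range of $E$. So the arc conditions hold for $\eta$, and both $\sum_\alpha\eta_r(\alpha)$ and $\sum_\alpha|\eta_r(\alpha)|^2$ are independent of $r$.

For a character $\chi$ of $\mathbb Z_2^2$, put $\hat\eta_r(\chi)=\sum_\alpha\chi(\alpha)\eta_r(\alpha)$. Step $r$ leaves this coefficient unchanged if $\chi(\tau_r)=1$, and multiplies it by $\Sigma_r$ otherwise. For the three nontrivial characters, the total factors are

$$(-Z)Z,\qquad(-Z')Z',\qquad(-Z')(-Z)Z'Z.$$

Each equals $-E$, because $Z^2=Z'^2=E$ and $ZZ'=-Z'Z$. The trivial coefficient is zero. Therefore $\eta_4(\alpha)=EJ_\alpha$.

Take $\xi(b,r,\alpha)=\eta_r(\alpha)$ for $r=1,2,3$. Since $F_a=F_aE$ on these arcs, replacing the end values $\mp EJ_\alpha$ by $\mp J_\alpha$ preserves the arc conditions. ∎

## Appendix D. Proof of Theorem 3

### D.1. Structure

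The incoming and outgoing arc flows both total $E_b/2$ at $(b,r,\alpha)$ for $1\le r\le3$. Counting the chain, they both total $I$ at every other junction. All added flows are symmetric. So (1) holds with $p_i\propto m_i$.

A junction meets at most seven arcs, and a cell has at most $101\ell$ non-chain agents. Thus $m_i^{-1}\sum_jF_{ij}\preceq8I$ away from the hubs. At a hub, this matrix is at most $3101\delta\Lambda I\preceq3101I$. This gives the normalization.

Every edge flow is a scalar matrix or equals $F_a+\beta I$ with $0\preceq F_a\preceq I$, which bounds the condition numbers. Hubs and links give strong connectivity.

From now on, multiply $L_B$ by 4000 and use $\langle y,x\rangle=\sum_im_iy_i^*x_i$, with norm $\|\cdot\|$. This changes $T$ only by a constant factor. Split $L_B=L_1+L_2$, where $L_1$ contains the flows $F_a$ and the signed chains. The part $L_2$ contains the symmetric flows and the grounding. Then $\operatorname{Re}\langle x,L_1x\rangle\ge0$ by Lemma 1, and $L_2$ is self-adjoint and nonnegative.

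We will prove that, for a small absolute constant $\varepsilon>0$,

$$\|(L_B-\mathrm i\omega)x\|\ge\varepsilon^2\delta\|x\|\qquad(\omega\in\mathbb R,\ x\in\mathbb C^{Nd}).\tag{D.1}$$

This implies the theorem. To see it, let $y(t)=\sin(\pi t/t_1)e^{-tL_B}x$ on $[0,t_1]$, and let $y=0$ elsewhere. On $[0,t_1]$,

$$\dot y+L_By=(\pi/t_1)\cos(\pi t/t_1)e^{-tL_B}x.$$

Plancherel's theorem and (D.1) give $\varepsilon^2\delta\|y\|_{L^2}\le\|\dot y+L_By\|_{L^2}$. Since $\|e^{-tL_B}x\|$ is nonincreasing, we get $\varepsilon^2\delta\|e^{-t_1L_B}x\|\le(\pi/t_1)\|x\|$. Hence $T\le2\pi/(\varepsilon^2\delta)=C\Lambda/g$.

### D.2. Reduction to the junctions

Suppose that (D.1) fails for some $\omega$ and some $x$ with $\|x\|^2=\Lambda$. The constants below do not depend on $\varepsilon\le1/2$. Put $\Omega=\Lambda\omega$. Taking the real part of $\langle x,(L_B-\mathrm i\omega)x\rangle$ gives

$$\langle x,L_2x\rangle\le\varepsilon^2\delta\Lambda=\varepsilon^2g.$$

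Let $q_u$ be the value of $x$ at the hub of $u$, and write $x_i=q_u+z_i$ in that cell. The hub edges contribute $\delta\|z\|^2$ to $\langle x,L_2x\rangle$. Each cell has mass between $\Lambda$ and $3101\Lambda$. Therefore

$$\|z\|\le\varepsilon\sqrt\Lambda,\qquad c\le|q|\le C.\tag{D.2}$$

Put $s_u=-1$ for $u\in X$ and $s_u=1$ otherwise. Call junction values $\xi$ *admissible* if $\xi(\mathsf{last})=s_u\xi(\mathsf{first})$ in every cell. Extend such values to a vector $\psi$ as follows:

- interpolate linearly along each subdivided arc;
- use $\xi(\mathsf{first})$ along the chain, changing its sign across the negative edge if there is one;
- use $0$ at the hubs.

Let $u(a)$ be the cell of $a^-$, and define

$$R_a=F_a\big(\xi(a^-)-\xi(a^+)\big),\qquad\sigma_u=\Lambda^{-1}\sum_{i\in\text{cell }u}m_i\psi_i.$$

We claim that

$$\Big|\sum_aR_a^*q_{u(a)}-\mathrm i\Omega\sum_u\sigma_u^*q_u\Big|\le C\varepsilon\big(|R|+(g+|\Omega|)|\xi|\big).\tag{D.3}$$

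First, $\|\psi\|^2\le C\Lambda|\xi|^2$. By (3),

$$\langle\psi,L_2\psi\rangle\le C(\beta/\ell+\delta\Lambda)|\xi|^2\le Cg|\xi|^2.$$

By Cauchy–Schwarz, both $\langle\psi,L_2x\rangle$ and $\langle\psi,(L_B-\mathrm i\omega)x\rangle$ have modulus at most $C\varepsilon g|\xi|$.

Next, summation by parts over the edges of $L_1$, using balance, gives

$$\langle\psi,L_1x\rangle=\sum_{j\to i}(\psi_j-s_{ij}\psi_i)^*F^{(1)}_{ij}x_j=\sum_aR_a^*\bar x_a.$$

Here $F^{(1)}$ denotes the flows of $L_1$, and the chains contribute zero. The vector $\bar x_a$ is the mean of $x$ over the first $\ell$ agents of the path $a$. These agents have mass $\mu$ and lie in the cell $u(a)$. Each agent occurs in at most six such means, so

$$\sum_a|\bar x_a-q_{u(a)}|^2\le6\|z\|^2/\Lambda\le6\varepsilon^2.$$

Finally, $\langle\psi,x\rangle$ differs from $\Lambda\sum_u\sigma_u^*q_u$ by at most $\|\psi\|\|z\|\le C\varepsilon\Lambda|\xi|$. Combining these estimates proves (D.3).

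### D.3. Four test vectors

**Test 1: the frequency is small.** In each cell, put $\xi(\mathsf{out}_0)=q_u$ and $\xi=0$ at the other junctions. All arcs meeting $\mathsf{out}_0$ have their tails in that cell, and their $R_a$ sum to zero by balance. Also $\sigma_u=c'q_u$, where $c'\ge\ell^{-1}\sum_{t=0}^{\ell-1}(1-t/\ell)\ge1/2$. Thus (D.2) and (D.3) give $|\Omega|\le C\varepsilon(1+|\Omega|)$. For small $\varepsilon$,

$$|\Omega|\le C\varepsilon.\tag{D.4}$$

**Test 2: $q$ is small on $X$.** For $u\in X$, put $\xi(\mathsf{first})=-q_u$ and $\xi(\mathsf{last})=q_u$. Put $\xi=0$ elsewhere. In these cells, both $\mathsf{out}_0\to\mathsf{first}$ and $\mathsf{last}\to\mathsf{in}_0$ have $R_a=q_u$. All other $R_a$ vanish. Writing $q_X$ for the restriction of $q$ to $X$, we get $2|q_X|^2\le C|\Omega||q_X|^2+C\varepsilon|q_X|$. Hence

$$|q_X|\le C\varepsilon.\tag{D.5}$$

**An auxiliary potential.** Let $\Lambda M_u$ be the mass of cell $u$ without its hub, so that $1\le M_u\le3101$. Define $h_u\in\mathbb C^d$ by $h=0$ on $X$ and

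$$(\Delta h)_u+\Omega^2M_uh_u=q_u\qquad(u\notin X).\tag{D.6}$$

Put $\nu=(g^2+\Omega^2)^{1/2}$ and $|\nabla h|^2=\sum_{uw\in H}|h_u-h_w|^2$. By (3) and (D.6),

$$\nu^2|h|^2\le|\nabla h|^2+\Omega^2|h|^2\le|h||q|.$$

Using (D.6) once more for the last bound, we obtain

$$|h|\le C\nu^{-2},\qquad|\nabla h|+|\Delta h|\le C\nu^{-1},\qquad|(\Delta h)_{X^c}|\le C.$$

Splitting the next sum between $X^c$ and $X$, and using (D.4) and (D.5), gives

$$|\Omega|\sum_u|(\Delta h)_u||q_u|\le C|\Omega|(1+\varepsilon/\nu)\le C\varepsilon.\tag{D.7}$$

**Test 3: the current of $h$.** In cell $u$, let $J_\alpha=h_u-h_w$ when $\alpha$ labels the edge $uw$, and let $J_0=-(\Delta h)_u$. Take $\xi$ from Lemma 2, with $\xi(\mathsf{first})=J_0$ and $\xi(\mathsf{last})=s_uJ_0$.

The vectors $R_a$ vanish on mixing arcs, on link arcs, and on $\mathsf{out}_0\to\mathsf{first}$. On $\mathsf{last}\to\mathsf{in}_0$,

$$R_a=-(1+s_u)(\Delta h)_u,$$

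which vanishes in informed cells. Thus $|R|\le C$ and $|\xi|\le C/\nu$.

The mixing layers contribute zero to $\sigma_u$, because each layer sums to zero. So do the interiors of the mixing arcs: these arcs form groups of four whose tails fill one layer and whose heads fill the next. The link interiors contribute $(1-1/\ell)(\Delta h)_u$. All remaining values of $\psi$ in the cell have norm at most $|J_0|$. Hence $|\sigma_u|\le C|(\Delta h)_u|$. Now (D.3) and (D.7) give

$$\Big|\sum_{u\notin X}(\Delta h)_u^*q_u\Big|\le C\varepsilon.\tag{D.8}$$

**Test 4: the potential $h$.** Put $\xi=h_u$ at all junctions of $u$. This is admissible because $h=0$ on $X$. Only link arcs have nonzero $R_a$, equal to $h_u-h_w$. Therefore

$$\sum_aR_a^*q_{u(a)}=\sum_u(\Delta h)_u^*q_u,\qquad\sigma_u=M_uh_u-\frac{\ell-1}{2\ell}(\Delta h)_u.$$

Moreover $|R|\le C/\nu$ and $|\xi|\le C/\nu^2$. Multiply (D.3) by $|\Omega|\le\nu$, and use (D.4) and (D.7). This gives

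$$\Omega^2\Big|\sum_{u\notin X}M_uh_u^*q_u\Big|\le C\varepsilon.\tag{D.9}$$

By (D.6), (D.8) and (D.9), $|q_{X^c}|^2\le C\varepsilon$. Together with (D.5), this contradicts $|q|\ge c$ once $\varepsilon$ is small. So (D.1) holds. ∎

## Appendix E. Proof of Corollary 1

The upper bound follows from the estimate $\|e^{-tL_B}\|_P\le e^{-\gamma_pt}$ of [1, Theorem 2].

Since $\sum_j|A_{ij}|+G_i\preceq2I$, Cauchy–Schwarz in each block row gives

$$\|L_Bx\|_P^2\le2\mathcal D(x)+2\sum_ip_ix_i^*G_ix_i\le4\operatorname{Re}\langle x,L_Bx\rangle_P.$$

For a unit vector $x$ attaining $\gamma_p$, contractivity yields

$$\tfrac12\le\|x-e^{-TL_B}x\|_P\le T\|L_Bx\|_P\le2T\sqrt{\gamma_p}.$$

For sharpness, note that $\lambda\le3$. Take $\beta=0$, $\ell=1$, $g=\sqrt{\lambda/3}$ and one chain agent per cell. Theorem 3 gives $T\le C\lambda^{-1/2}$.

Let $h$ be a scalar eigenvector for $\lambda$, extended by zero on $X$. Fix $v\ne0$ and put $x_i=h_uv$ throughout cell $u$. Only the links contribute in Lemma 1, so $\gamma_p\le C\lambda$. These two bounds and $T\ge1/(4\sqrt{\gamma_p})$ give both claimed orders. ∎

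## Appendix F. Proof of Theorem 4

**Lower bounds.** By Theorem 1, every network in $\mathcal N(N,d,\kappa)$ satisfies Assumption 1. For a uniformly random $k$-element set, $p_S$ has mean $1/n$. So at least three quarters of the sets have $p_S\le4/n\le1/4$, and any family containing half of all sets includes one of them.

Parts 1 and 3 of Theorem 2 now give the lower bound in (4). Parts 2 and 4 give the lower bound $cn$ in the three restricted problems. In the undirected case, $p$ is uniform by uniqueness, so $K_{ij}=K_{ji}$.

**The upper bound $O(n)$.** Take the complete graph with weights $I/N$, no negative edges, and $G_i=I$ on $S$. Then $L_B$ is a sum of two orthogonal projections, with least eigenvalue $1-\sqrt{1-1/n}\ge1/(2n)$. Hence $T\le2n$ for every $S$. This settles the three restricted problems and the case $\kappa=1$.

**Choice of parameters.** Let $\kappa>1$. There is an absolute $\lambda_0\in(0,1]$ such that every even order at least 4 admits a connected simple cubic graph with Laplacian spectral gap at least $\lambda_0$. Indeed, a random cubic graph has second adjacency eigenvalue at most $2.9$ with probability tending to one [21]. For the finitely many remaining orders, any connected cubic graph will do.

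Put $\beta=1/(\kappa-1)$, so that $\beta\mu=\rho^{-2}$. Let $\ell$ be the least positive integer with

$$\Lambda=\mu\ell\ge\big(n/(\lambda_0\rho^4)\big)^{1/3}.\tag{F.1}$$

If $\beta\le1$, then $\mu\le2$. If $\beta>1$, then $\rho<1$ and $\mu\le\sqrt2\,\rho^{-1}\le\sqrt2\,\rho^{-4/3}$. In both cases $\Lambda\le C(1+n^{1/3}\rho^{-4/3})$, and so

$$\sqrt{n\Lambda}\le C\max\{n^{1/2},(n/\rho)^{2/3}\}.$$

It remains to prove $T^\star\le C\sqrt{n\Lambda}$. If $n<30000\Lambda$, the complete graph already gives this. Assume therefore that $n\ge30000\Lambda$.

**The network.** Let $n_H$ be the largest even integer at most $N/(1011\Lambda)$. Then $n_H\ge N/(2022\Lambda)\ge14k$. Take a cubic graph $H$ of order $n_H$ with gap at least $\lambda_0$, and put $g=(\lambda_0\Lambda/n)^{1/2}\le1$.

Divide the $N$ agents as evenly as possible among the cells. Each cell has between $1010\Lambda$ and $2023\Lambda$ agents, of which at most $101\Lambda$ are not chain agents. The resulting chain lengths are allowed in Step 3. By Theorems 1 and 3, $\mathcal G(H,\beta,\ell,g)\in\mathcal N(N,d,\kappa)$. This network does not depend on $S$.

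**A typical informed set.** Choose $S$ uniformly. Call an informed agent *good* if it is a chain agent and its cell contains no other informed agent. Each informed agent fails to be good with probability at most

$$\frac1{10}+\frac{2023\Lambda k}{N}\le\frac15.$$

By Markov's inequality, more than $k/2$ informed agents are good with probability at least $3/5$. For such a set, let $X$ consist of the cells of the good agents. These agents act as in Theorem 3. The other informed agents keep positive signs and use $G_i=0$.

If $h$ vanishes on $X$ and has mean $\bar h$, Cauchy–Schwarz gives $|h-\bar h\mathbf 1|^2\ge(|X|/n_H)|h|^2$. Therefore

$$\lambda(H,X)\ge\lambda_0|X|/n_H\ge\lambda_0\Lambda/n=g^2.$$

Also $\beta/\ell=\rho^{-2}/\Lambda\le g$ by (F.1). Thus (3) holds, and Theorem 3 gives $T\le C\Lambda/g\le C\sqrt{n\Lambda}$. ∎
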